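\documentclass[conference,a4paper,onecolumn]{IEEEtran}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newcommand{\mc}{\mathcal}
\newcommand{\ol}{\overline}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Coded Power Control under Adversarial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In coded power control, a decision-maker (DM 1) who knows the future of an i.i.d.\ state uses its actions to coordinate a second one (DM 2), who sees the past states and a noisy version of these actions. We ask what can be achieved when the noise is chosen by a jammer who knows the strategies and the whole state sequence, so that reliable decoding may be impossible. We assume finite alphabets and an observation channel which does not depend on the action of DM 2. On every time interval, the jammer may exceed a fixed spending rate by at most a burst size $\beta$. When $\beta\to\infty$ and $\beta=o(T)$, $T$ being the horizon, we characterize the implementable distributions and the guaranteed payoff by a single-letter information constraint. The optimum is approached within any fixed $\varepsilon$ by deterministic strategies which run in time linear in $T$. It is not increased by a secret key, nor by letting DM 1 observe DM 2. Two examples show that the assumptions matter. In the first, no bit can be sent without error, yet DM 2 predicts $91.6\%$ of a sequence of fair coin tosses; without the past states, deterministic strategies guarantee only $50\%$. In the second, bursts have size proportional to $T$, and observing DM 2 strictly increases the guaranteed payoff. The results are applied to on-off power control with worst-case sensing errors.
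\end{abstract}

\section{Introduction}

Suppose that two decision-makers (DMs) share a payoff which depends on a random state. DM 1 knows the coming states, but can describe them to DM 2 only through its actions. Larrousse and Lasaulce \cite{LL} proposed this as a model of power control: the DMs are transmitters, the state is the set of channel gains, and the actions are power levels. They characterized the achievable performance when DM 2 sees the past states and monitors DM 1 through a memoryless channel. They also observed that DM 1 loses nothing by not seeing DM 2. The reason is that DM 2 decodes correctly with high probability, so DM 1 knows what it is going to do.

This reason disappears if the observation errors are not random. A third transmitter which disturbs the power measurements of DM 2 need not follow a known law, and it may react to the very levels which are being measured. For some channels, such a jammer can make any two codewords look alike. Can the DMs still coordinate, how well, and must DM 1 now watch DM 2?

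We answer these questions for a jammer who knows everything that DM 1 knows, provided that its burst size is large but sublinear in the horizon and that the action of DM 2 does not affect the channel. Theorem~\ref{th:main} gives the exact information constraint and shows that observing DM 2 remains useless. What replaces decoding is that every message of DM 1 is a function of the states, so DM 2 learns it after the fact. Theorem~\ref{th:linear} uses this to approach the optimum with deterministic linear-time strategies. Two examples then show that neither the observation of past states nor the restriction on bursts can be dropped.

Coordination through actions was introduced, with perfect monitoring, by Gossner, Hern\'andez and Neyman \cite{GHN}; see also \cite{CZ}. The results of \cite{LL} were extended to other memoryless channels and observation structures in \cite{LLB,LT}. In these works the channel law is fixed and known, and we are not aware of a treatment of adversarial monitoring. Adversarial joint source-channel coding, where the decoder does not see the past source symbols, is studied in \cite{KMP}. The rate which appears in our constraint is of the kind known from list decoding \cite{Elias,SG}. It is also known that a list can be reduced to one message by side information or a secret key \cite{Gur,Lan}, or by exploiting window constraints when the jammer does not see the codeword \cite{Dey}. An efficient scheme cannot simply be borrowed from this literature. Even for bit flips, we know of no polynomial-time list decoder which attains capacity without feedback; see \cite{subexp} for subexponential time and \cite{Joshi} for the case with feedback. Our strategies attain the corresponding rate without list decoding any long word.

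The construction builds on three existing ideas: nested inner codes, as in multilevel concatenation \cite{GR}, the distribution of symbols along an expander \cite{AEL}, and averaging over many time scales, as in \cite{Drucker}. The jammer of the converse adjusts a Lagrange multiplier with a virtual queue, a device from network optimization \cite{Neely}.

\section{Problem statement}

All alphabets are finite, logarithms are in base $2$, $h$ is the binary entropy function, and $[n]=\{1,\dots,n\}$. The states $X_{0,1},\dots,X_{0,T}\in\mc X_0$ are i.i.d.\ with a law $\rho$ of full support. At stage $i$ the DMs play
\begin{equation}\label{eq:strat}
X_{1,i}=\sigma_i(X_0^T)\in\mc X_1,\qquad X_{2,i}=\tau_i(X_0^{i-1},Y^{i-1})\in\mc X_2,
\end{equation}
where $\sigma_i,\tau_i$ are deterministic, and they earn $w(X_{0,i},X_{1,i},X_{2,i})$. A jammer then selects $S_i\in\mc S$. Conditionally on all the states and on everything which precedes, the observation $Y_i\in\mc Y$ has law $\Gamma(\cdot|X_{0,i},X_{1,i},S_i)$.

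The jammer may randomize. It knows the strategies and $(X_0^T,X_1^i,X_2^i,Y^{i-1},S^{i-1})$, hence also all the future actions of DM 1. Each letter $s$ has a cost $c(s)\ge0$, and some letter $s_0$ has cost $0$. A rate $p\ge0$ is fixed throughout. The jammer is \emph{$\beta$-admissible} if, with probability one,
\begin{equation}\label{eq:budget}
\sum_{i\in I}c(S_i)\le p|I|+\beta\quad\text{for every interval }I\subseteq[T].
\end{equation}
The model of \cite{LL} is obtained with $|\mc S|=1$, and an unconstrained jammer with $c\equiv0$.

Let $V_T(\beta)$ be the largest expected average payoff which strategies \eqref{eq:strat} guarantee against all $\beta$-admissible jammers. Let $V_T^+(\beta)\ge V_T(\beta)$ be the same quantity for \emph{assisted} strategies. In these, both DMs also know a random key $\Theta$, independent of the states and hidden from the jammer, and DM 1 also observes $(X_2^{i-1},Y^{i-1},S^{i-1})$.

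Write $\mc X=\mc X_0\times\mc X_1\times\mc X_2$, and let $\widehat Q_T$ be the empirical distribution (type) of the $T$ triples $(X_{0,i},X_{1,i},X_{2,i})$. Distances between distributions are measured in the $\ell_1$ norm.

\begin{definition}[Robust implementability]
Given a sequence $(\beta_T)$, a distribution $\ol Q$ on $\mc X$ is robustly implementable if there are strategies \eqref{eq:strat}, one pair for each $T$, such that $\E\widehat Q_T\to\ol Q$ uniformly over all $\beta_T$-admissible jammers.
\end{definition}

\section{Main analytical results}

Notation: $\Delta(\mc X)$ is the set of distributions on $\mc X$, and $\mc D$ is the subset of those with first marginal $\rho$. A distribution $Q\in\Delta(\mc X)$ and a kernel $J(s|x)$, where $x=(x_0,x_1,x_2)$, define the joint law $Q(x)J(s|x)\Gamma(y|x_0,x_1,s)$. Put
\[
C(Q)=\min_{J:\ \E_{Q,J}[c(S)]\le p}I_{Q,J}(X_1;Y|X_0,X_2),\qquad G(Q)=C(Q)-I_Q(X_0;X_2).
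\]
Let $\mc Q$ be the set of finite mixtures $\sum_e\alpha_eQ_e$ of distributions $Q_e\in\mc D$, called \emph{phases}, which satisfy the information constraint
\begin{equation}\label{eq:ic}
\sum_e\alpha_e\,I_{Q_e}(X_0;X_2)\le\sum_e\alpha_e\,C(Q_e).
\end{equation}

\begin{thm}\label{th:main}
Assume that $\beta_T\to\infty$ and $\beta_T/T\to0$. Then $\ol Q$ is robustly implementable if and only if $\ol Q\in\mc Q$. Moreover, for every payoff function $w$,
\[
\lim_{T\to\infty}V_T(\beta_T)=\lim_{T\to\infty}V_T^+(\beta_T)=w^\star:=\max_{\ol Q\in\mc Q}\E_{\ol Q}[w].
\]
\end{thm}

\begin{thm}\label{th:linear}
For every $\ol Q\in\mc Q$ and $\varepsilon>0$, there are $\delta>0$ and strategies \eqref{eq:strat} such that, for all large $T$ and every $\delta T$-admissible jammer,
\[
\Pr\big(\|\widehat Q_T-\ol Q\|_1>\varepsilon\big)\le2^{-\delta T}.
\]
Each DM computes all its actions with $O(T)$ operations on words of $O(\log T)$ bits, using finite tables which do not depend on $T$. The tables and the implied constants depend on the model, $\ol Q$ and $\varepsilon$.
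\end{thm}

\subsection{Proof of Theorems 1 and 2}

We first check that $C$ is continuous on $\Delta(\mc X)$. If $p=0$, deleting the letters of positive cost and setting $p=1$ leaves $C$ unchanged, so let $p>0$. Lower semicontinuity follows from compactness of the set of kernels. For upper semicontinuity, mix a kernel which is optimal at $Q$ with a small weight on $s_0$; the result is feasible in a neighborhood of $Q$. Consequently, the convex hull $\mc K$ of $\{(Q,G(Q)):Q\in\mc D\}$ is compact, and $\mc Q=\{Q:(Q,g)\in\mc K\text{ for some }g\ge0\}$ is compact and convex. It is not empty, since $G\ge0$ when $X_2$ is constant.

We use the minimax theorem in the following form \cite{Sion}: for a continuous concave-convex function on a product of two finite-dimensional convex sets, one of them compact, the supremum and the infimum commute.

\medskip
\noindent\textit{Converse proof.} Fix $\varepsilon>0$. We will find $\beta_0$ such that
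\begin{equation}\label{eq:conv}
V_T^+(\beta)\le w^\star+3\varepsilon\qquad\text{for all $T$ and all }\beta\ge\beta_0.
\end{equation}
By the reduction above, we may assume that $p>0$. Whether the jammer can afford a given kernel depends on how the DMs play. It will therefore use a family of kernels indexed by a price $\mu$, provided by the next lemma.

\begin{lem}\label{lem:price}
There are $A\ge\lambda>0$, $\mu_0\ge0$ and kernels $(J_\mu)_{\mu\ge0}$ such that $J_\mu$ always selects $s_0$ when $\mu\ge\mu_0$, and $\Psi_\mu(Q,J_\mu)\le w^\star+2\varepsilon$ for all $\mu\ge0$ and $Q\in\Delta(\mc X)$, where
\begin{align*}
\Psi_\mu(Q,J)={}&\E_Q[w]+\lambda\big[I_{Q,J}(X_1;Y|X_0,X_2)-I_Q(X_0;X_2)\big]\\
&-A\,D(Q_{X_0}\|\rho)+\mu\,\E_{Q,J}[c(S)-p].
\end{align*}
\end{lem}

\begin{IEEEproof}
By the minimax theorem,
\[
w^\star=\max_{(Q,g)\in\mc K}\ \inf_{\lambda>0}\big(\E_Q[w]+\lambda g\big)=\inf_{\lambda>0}\ \max_{Q\in\mc D}\big(\E_Q[w]+\lambda G(Q)\big).
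\]
Choose $\lambda$ for which the last maximum is at most $w^\star+\varepsilon$. The set of $Q\in\Delta(\mc X)$ with $\E_Q[w]+\lambda G(Q)\ge w^\star+2\varepsilon$ is compact and disjoint from $\mc D$, so $D(Q_{X_0}\|\rho)$ is bounded away from zero on it. Hence, for a large enough $A\ge\lambda$,
\[
\E_Q[w]+\lambda G(Q)-A\,D(Q_{X_0}\|\rho)\le w^\star+2\varepsilon\qquad\text{for all }Q\in\Delta(\mc X).
\]
Taking a kernel which attains $C(Q)$ gives $\min_J\Psi_\mu(Q,J)\le w^\star+2\varepsilon$ for every $Q$ and $\mu$.

The function $\Psi_\mu$ is convex in $J$. It is also concave in $Q$. Indeed, $I(X_1;Y|X_0,X_2)$ is the concave function $H(Y|X_0,X_2)$ minus a linear one, both $D(Q_{X_0}\|\rho)$ and
\[
I_Q(X_0;X_2)+D(Q_{X_0}\|\rho)=D(Q_{X_0X_2}\|\rho\otimes Q_{X_2})
\]
are convex, and $A\ge\lambda$. The minimax theorem now yields $J_\mu$. Finally, let $\mu_0=(\max w-\min w+\lambda\log|\mc X_1|)/p$. For $\mu\ge\mu_0$, the constant letter $s_0$ gives $\Psi_\mu\le\min w\le w^\star$, so it can be taken as $J_\mu$.
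\end{IEEEproof}

Divide time into frames of $m$ stages, the last one being possibly shorter. Let $\Delta_b$ be the sum of $c(S_i)-p$ over frame $b$, and set
\[
\chi_1=0,\qquad\chi_{b+1}=\max(\chi_b+\Delta_b,0).
\]
At a stage $i$ of frame $b$, the jammer sets $\mu_i=\chi_b/m^2$ and draws $S_i$ from $J_{\mu_i}(\cdot|X_{0,i},X_{1,i},X_{2,i})$ with fresh randomness.

Let $\bar c=\max(p,\max c)$. The counter does not increase when $\chi_b\ge\mu_0m^2$, so it never exceeds $\mu_0m^2+m\bar c$. Moreover $\Delta_b+\dots+\Delta_{b'}\le\chi_{b'+1}$, and an interval consists of consecutive frames and at most two partial frames. The jammer is thus $\beta_0$-admissible with $\beta_0=\mu_0m^2+3m\bar c$. Summing the inequalities $\chi_{b+1}^2\le\chi_b^2+2\chi_b\Delta_b+\Delta_b^2$ gives
\begin{equation}\label{eq:drift}
\sum_{i=1}^T\mu_i\,(c(S_i)-p)\ge-\frac1{2m^2}\sum_b\Delta_b^2\ge-\frac{T\bar c^2}{2m}.
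\end{equation}

Now fix assisted strategies. Let $F_i=\Delta_b$ if $i=bm$, and $F_i=0$ if $m$ does not divide $i$. Since $\Delta_b$ depends only on the type of the jammer's letters in frame $b$,
\[
\sum_iH(F_i)\le T\epsilon_m,\qquad\epsilon_m=|\mc S|\log(m+1)/m.
\]
The variable $U_i=(\Theta,X_0^{i-1},Y^{i-1},F^{i-1})$ determines $X_{2,i}$ and $\mu_i$. We have
\begin{align*}
TH(\rho)&=I(X_0^T;U_{T+1}|\Theta)\\
&\stackrel{(a)}{\le}\sum_i\big[H(X_{0,i}|U_i)+I(X_0^T;Y_i|X_{0,i},U_i)+H(F_i)\big]\\
&\stackrel{(b)}{\le}\sum_i\big[H(X_{0,i}|X_{2,i},\mu_i)+H(Y_i|X_{0,i},X_{2,i},\mu_i)-H(Y_i|X_0^T,X_{1,i},U_i)\big]+T\epsilon_m\\
&\stackrel{(c)}{\le}\sum_i\big[H(\rho)-I(X_{0,i};X_{2,i}|\mu_i)+I(X_{1,i};Y_i|X_{0,i},X_{2,i},\mu_i)\big]+T\epsilon_m.
\end{align*}
Here (a) is the chain rule, and (b) holds because conditioning reduces entropy. Step (c) uses $H(X_{0,i}|\mu_i)\le H(\rho)$ and the fact that the law of $Y_i$ given $(X_0^T,X_{1,i},U_i)$ depends only on $(X_{0,i},X_{1,i},X_{2,i},\mu_i)$. Therefore
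\begin{equation}\label{eq:info}
\sum_i\big[I(X_{1,i};Y_i|X_{0,i},X_{2,i},\mu_i)-I(X_{0,i};X_{2,i}|\mu_i)\big]\ge-T\epsilon_m.
\end{equation}
Since the states are independent, we also have
\begin{equation}\label{eq:marg}
\sum_i\E\,D(P_{X_{0,i}|\mu_i}\|\rho)=\sum_iI(X_{0,i};\mu_i)\le\sum_iI(X_{0,i};F^T)\le I(X_0^T;F^T)\le T\epsilon_m.
\end{equation}
Apply Lemma~\ref{lem:price} to the law of $(X_{0,i},X_{1,i},X_{2,i})$ given $\mu_i$, and average over $\mu_i$ and $i$. By \eqref{eq:drift}--\eqref{eq:marg}, the expected average payoff is at most
\[
w^\star+2\varepsilon+(\lambda+A)\epsilon_m+\bar c^2/(2m).
\]
Choosing $m$ large proves \eqref{eq:conv}.

It follows that $\limsup V_T^+(\beta_T)\le w^\star$. If $\ol Q\notin\mc Q$, a separating hyperplane provides a payoff function with $\E_{\ol Q}[w]>w^\star$, so $\ol Q$ is not robustly implementable. \hfill$\blacksquare$

\medskip
\noindent\textit{Implementability.} We prove Theorem~\ref{th:linear}. The rest of Theorem~\ref{th:main} follows by letting $\varepsilon$ tend to $0$ slowly with $T$, since $\beta_T\le\delta T$ eventually for each fixed $\delta$.

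The states will determine a \emph{plan} for the actions of DM 2, and DM 1 will always act as if this plan were followed. DM 2 can recompute the past of the plan exactly. Its task is to predict most of the plan in time.

\smallskip
\textit{Step 1: making the constraint strict.} Suppose first that $C\equiv0$ on $\mc D$. Then \eqref{eq:ic} makes $X_2$ independent of $X_0$ in each phase of positive weight, hence under $\ol Q$. So $\ol Q$ is a mixture of laws of triples $(X_0,\phi(X_0),x_2)$, with $\phi$ a map and $x_2$ a constant. A periodic schedule of such pairs $(\phi,x_2)$ ignores the observations and proves the theorem, by Hoeffding's inequality.

Otherwise, take $Q\in\mc D$ with $C(Q)>0$, and let $Q'$ have the same law of $(X_0,X_1)$ and a constant $X_2$. A feasible kernel $J(s|x_0,x_1)$ giving zero information under $Q'$ would also be feasible and give zero information under $Q$. Hence $G(Q')=C(Q')>0$. Add $Q'$ as a phase of small weight and round the weights. We obtain a mixture $\sum_e\alpha_eQ_e$ with positive rational weights, within $\varepsilon/2$ of $\ol Q$, for which \eqref{eq:ic} is strict. Put $P(e,x)=\alpha_eQ_e(x)$, and choose a rational $R$ and $\eta>0$ with
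\begin{equation}\label{eq:rates}
\sum_e\alpha_eI_{Q_e}(X_0;X_2)<R,\qquad R+5\eta\le\sum_e\alpha_eC(Q_e).
\end{equation}

\smallskip
\textit{Step 2: a score which the jammer cannot keep low.} Conditional laws given null events are fixed arbitrarily.

\begin{lem}\label{lem:score}
For each phase $e$ there are $\mu_e\ge0$ and $q_e:\mc X\times\mc Y\to(0,\infty)$ such that
\begin{equation}\label{eq:norm}
\sum_{x_1}Q_e(x_1|x_0,x_2)\,q_e(x,y)\le1\qquad\text{for all }(x_0,x_2,y),
\end{equation}
and $\E_{Q_e}[\psi_e]\ge C(Q_e)-\eta$, where
\[
\psi_e(x)=\min_s\Big\{\sum_y\Gamma(y|x_0,x_1,s)\log q_e(x,y)+\mu_e\,(c(s)-p)\Big\}.
\]
\end{lem}

\begin{IEEEproof}
For fixed $J$, the information $I_{Q_e,J}(X_1;Y|X_0,X_2)$ is the supremum of $\E[\log q]$ over the convex set of positive $q$ satisfying \eqref{eq:norm}. Indeed, it is an upper bound by Gibbs' inequality. It is approached as $t\downarrow0$ by $q=t+(1-t)\Pr(x_1|x_0,x_2,y)/Q_e(x_1|x_0,x_2)$, undefined ratios being set to $1$. Thus
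\[
C(Q_e)=\min_J\ \sup_{q,\ \mu\ge0}\E_{Q_e,J}\big[\log q+\mu(c(S)-p)\big].
\]
The expectation is linear in $J$ and concave in $(q,\mu)$. Exchange the minimum and the supremum, and minimize over $J(\cdot|x)$ separately for each $x$.
\end{IEEEproof}

We will use expanders in the following form. For every square $N$, the Margulis--Gabber--Galil graph on $N$ vertices is given by eight explicit affine permutations of $\mathbb Z_{\sqrt N}^2$, and its nontrivial eigenvalues have modulus at most $5\sqrt2<8$ \cite[Sec.~8]{HLW}. Taking a power of this graph, for every $\omega>0$ we get an integer $d$ independent of $N$ and explicit permutations $\pi_1,\dots,\pi_d$ of $[N]$ such that
\begin{equation}\label{eq:exp}
\frac1N\sum_{n}\big(\Pi g(n)-\bar g\big)^2\le\omega,\qquad\text{where }\Pi g(n)=\frac1d\sum_{l=1}^dg(\pi_l(n)),
\end{equation}
for every $g:[N]\to[-1,1]$ with mean $\bar g$.

The constants are chosen in the following order. None depends on $T$.
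\begin{itemize}
\item $M>R$ is an integer which bounds all the $|\log q_e|$. Put $\kappa=R/M$ and $\gamma=\eta/(2M)$.
\item $\zeta>0$ satisfies $13\zeta\le\varepsilon/2$ and $6\zeta\max_{e,x}|\psi_e(x)|\le\eta/3$.
\item $B\ge1/\zeta$ and $r\ge1/(\zeta\gamma^2)$ are integers, and $d$ is given by \eqref{eq:exp} with $\omega=\zeta\gamma^2$.
\item $L$ is an integer with $L\eta>M+\log|\mc Y|$.
\item $K\ge(2L+1)M/\eta$ is a multiple of $r$ such that $\kappa K$ is an integer. Put $\nu=dK^r$.
\item $\ell$ is a large integer such that all the $\alpha_e\ell$ and $f=\ell M/\nu$ are integers, and $2^f\ge\nu$.
\end{itemize}

\smallskip
\textit{Step 3: the plan.} Let $N$ be the largest square with $BK^r\ell N\le T$. The first $BK^r\ell N$ stages are divided into $B$ \emph{blocks}, each made of $K^r$ \emph{slots}. Fixed actions are played in the remaining $O(\sqrt T)$ stages. A slot is viewed as an $\ell\times N$ array which is played row by row. Each \emph{row} is thus a time interval of length $N$, and each \emph{column} contains $\ell$ stages. In every slot, the same $\alpha_e\ell$ rows are labeled with phase $e$.

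By \eqref{eq:rates} and the covering lemma \cite[Ch.~3]{EK}, applied to the rows of each phase, for large $\ell$ there is a quantizer with the following property. It maps the states $x_0^\ell$ of a column to an \emph{index} of $\ell R$ bits, and this index to a \emph{plan} $\hat x_2^\ell$. With probability at least $1-\zeta$, the type of $z=(e_i,x_{0,i},\hat x_{2,i})_{i\le\ell}$ is within $\zeta$ of the corresponding marginal of $P$. Note that $z$ is a function of the states of the column.

Let $\mc T(z)$ be the set of $x_1^\ell$ such that the type of $(z,x_1^\ell)$ is within $\zeta$ of the type of $z$ multiplied by $P(x_1|e,x_0,x_2)$. By Chebyshev's inequality, for large $\ell$ and every $z$, this set has probability at least $1/2$ under the product law $\prod_iP(x_{1,i}|z_i)$. The \emph{score} of a column is
\[
\Lambda(z,x_1^\ell,y^\ell)=\frac1\ell\sum_{i=1}^\ell\log q_{e_i}(x_{0,i},x_{1,i},\hat x_{2,i},y_i)\le M.
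\]

\smallskip
\textit{Step 4: the code used in one column.} A column carries a message $u=(u_1,\dots,u_K)$ made of $K$ \emph{layers}, each in $\mc U=\{0,1\}^{\ell M/K}$. A \emph{predictor} for layer $k$ receives $z$, $y^\ell$ and the true values of $u_1,\dots,u_{k-1}$. It either guesses $u_k$ or abstains. Its \emph{mark} $g_k$ is $1$ for a right guess, $0$ for an abstention, and $-1$ for a wrong guess.

\begin{lem}\label{lem:inner}
For large $\ell$ and every $z$, there are a map $\varphi_z:\mc U^K\to\mc T(z)$ and predictors such that, for all $u$ and all $y^\ell$,
\[
\frac1K\sum_{k=1}^Kg_k\ge\frac{\Lambda(z,\varphi_z(u),y^\ell)-2\eta}{M}.
\]
\end{lem}

\begin{IEEEproof}
Draw the words $\varphi_z(u)$ independently from the product law above, conditioned on $\mc T(z)$. For fixed $y^\ell$, write $\Lambda(u)$ for the score of $\varphi_z(u)$. By \eqref{eq:norm}, $\E\,2^{\ell\Lambda(u)}\le2$, so $\Pr(\Lambda(u)\ge\theta)\le2^{1-\ell\theta}$ for every $\theta$. Put
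\[
\theta_k=(K-k+1)M/K+\eta.
\]
Predictor $k$ looks for the first $u'$ which begins with $u_1,\dots,u_{k-1}$ and satisfies $\Lambda(u')\ge\theta_k$. It guesses $u'_k$, or abstains if there is no such $u'$.

Call $k$ \emph{bad} for $(u,y^\ell)$ if some $u'$ which first differs from $u$ in layer $k$ satisfies $\Lambda(u')\ge\theta_k$. At most $2^{\ell M(K-k+1)/K}$ messages first differ from $u$ in layer $k$, so $k$ is bad with probability at most $2^{1-\ell\eta}$. For different $k$ these events involve disjoint sets of words, so they are independent. The probability that some pair $(u,y^\ell)$ has $L$ or more bad layers is therefore at most
\[
2^{\ell M}\,|\mc Y|^\ell\,2^K\,2^{L(1-\ell\eta)},
\]
which is less than $1$ for large $\ell$. Fix a map for which no pair has $L$ or more bad layers.

If $k$ is not bad, then $g_k\ge0$, and $g_k=1$ whenever $\theta_k\le\Lambda(u)$. Since $\Lambda(u)\le M$, at least $K(\Lambda(u)-\eta)/M-1$ values of $k$ satisfy this inequality. Each bad layer lowers the sum of the marks by at most $2$. Hence $\sum_kg_k\ge K(\Lambda(u)-\eta)/M-1-2L$, and the choice of $K$ concludes the proof.
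\end{IEEEproof}

\smallskip
\textit{Step 5: the strategies.} Block $b$ carries the indices of block $b+1$, and the last block carries zeros. Identify the slots of block $b+1$, in time order, with the sequences $t=(t_1,\dots,t_r)\in[K]^r$ in lexicographic order. They are the leaves of a $K$-ary tree. To each node of depth $j\in\{0,\dots,r-1\}$, assign $K^{r-j}/r$ slots of block $b$, called its \emph{carriers}. There are $K^j$ nodes of depth $j$, so we can use every slot of block $b$ exactly once.

The index of column $n$ of slot $t$ has $\ell R=\kappa\nu f$ bits. Encode it with a Reed--Solomon code of length $\nu$ and dimension $\kappa\nu$ over $\mathbb F_{2^f}$, and distribute the symbols by the following rule.
\begin{quote}
For each $j\in\{0,\dots,r-1\}$, each carrier $a$ of the node $(t_1,\dots,t_j)$, and each $l\in[d]$, place $K^j$ of the symbols in layer $t_{j+1}$ of column $\pi_l(n)$ of slot $a$.
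\end{quote}
This places $\sum_j(K^{r-j}/r)\,dK^j=\nu$ symbols, so each symbol is used once. A layer of a column in a carrier of depth $j$ receives $K^{r-j-1}dK^j=\nu/K$ symbols, that is, $\ell M/K$ bits, which are stored in a fixed order. This defines the message $u$ of every column of block $b$. In that column DM 1 plays $\varphi_z(u)$.

DM 2 plays a fixed action in block 1. At the start of slot $t$ of block $b+1$, it knows $z$ and $y^\ell$ for every column of block $b$. Consider a carrier of $(t_1,\dots,t_j)$. In each of its columns, the layers $1,\dots,t_{j+1}-1$ contain only symbols of slots which precede $t$. DM 2 has seen the states of these slots, so it computes the true value of these layers, whatever its own past mistakes were. It then runs the predictor of layer $t_{j+1}$.

In this way DM 2 obtains a guess or an erasure for every symbol of every column of slot $t$. It decodes each Reed--Solomon word from errors and erasures and plays the resulting plans, using a default plan if decoding fails.

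\smallskip
\textit{Step 6: every slot has a high average mark.} The \emph{planned type} of a slot is the type of $(e,x_0,x_1,\hat x_2)$ over its stages. By Hoeffding's inequality, except with probability $2^{-\Omega(N)}$, the quantizer fails in at most $2\zeta N$ columns of each slot. Every other column has type within $2\zeta$ of $P$, whatever message it carries. The planned type of each slot is then within $6\zeta$ of $P$.

Consider a stage $i$ of phase $e$, and let $\hat X_i=(X_{0,i},X_{1,i},\hat X_{2,i})$, which is a function of $X_0^T$. For every jammer,
\[
\E\big[\log q_e(\hat X_i,Y_i)\,\big|\,X_0^T,S^i,Y^{i-1}\big]\ge\psi_e(\hat X_i)-\mu_e\,(c(S_i)-p).
\]
Average this inequality over a slot. By Lemma~\ref{lem:score}, \eqref{eq:rates} and the choice of $\zeta$, the terms $\psi_e$ contribute at least $R+4\eta-\eta/3$. Applying \eqref{eq:budget} to each row shows that the cost terms remove at most $\max_e\mu_e\,\delta T/N$. As $T/N$ is bounded, this is at most $\eta/3$ for a small constant $\delta$. By the Azuma--Hoeffding inequality, the average of $\log q_e(\hat X_i,Y_i)$ falls more than $\eta/3$ below the average of its conditional expectations with probability $2^{-\Omega(N)}$, uniformly over jammers.

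The number of slots is constant. So, outside an event of probability $2^{-\Omega(N)}$, every slot has planned type within $6\zeta$ of $P$ and average score at least $R+3\eta$. By Lemma~\ref{lem:inner}, in every slot,
\begin{equation}\label{eq:marks}
\text{the average mark over all columns and layers is at least }(R+\eta)/M=\kappa+2\gamma.
\end{equation}
From now on we fix an outcome with these properties.

\smallskip
\textit{Step 7: most of the plan is predicted.} Fix $b<B$, and let $g_{a,k}(n)$ be the mark of layer $k$ in column $n$ of slot $a$ of block $b$. For a leaf $t$, define
\[
g_t(n)=\sum_{j=0}^{r-1}\ \sum_{a\text{ carrier of }(t_1,\dots,t_j)}K^{j-r}\,g_{a,t_{j+1}}(n).
\]
The weights sum to one, so $|g_t|\le1$. The mean of $g_t$ over $n$ is $\bar g_t=\frac1r\sum_j\xi_j(t)$, where $\xi_j(t)$ is the average mark of layer $t_{j+1}$ over all columns of all carriers of $(t_1,\dots,t_j)$.

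Let $t$ be uniform on $[K]^r$. The variable $\xi_j$ depends only on $t_1,\dots,t_{j+1}$, and \eqref{eq:marks} gives $\E[\xi_j|t_1,\dots,t_j]\ge\kappa+2\gamma$. The differences $\xi_j-\E[\xi_j|t_1,\dots,t_j]$ are orthogonal, with mean zero and variance at most $1$. By Chebyshev's inequality,
\[
\Pr\big(\bar g_t<\kappa+\gamma\big)\le\frac1{r\gamma^2}\le\zeta.
\]
For a leaf with $\bar g_t\ge\kappa+\gamma$, inequality \eqref{eq:exp} shows that $\Pi g_t(n)\ge\kappa$ for all but $\zeta N$ columns $n$.

By the placement rule, the number of right symbols minus the number of wrong symbols obtained for column $n$ of slot $t$ is at least $\nu\,\Pi g_t(n)$. When this is at least $\kappa\nu$, twice the number of errors plus the number of erasures is at most $\nu-\kappa\nu$. This is less than the minimum distance of the code, so the index is recovered. Hence DM 2 follows the plan in all but a fraction $2\zeta$ of the columns of block $b+1$.

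Counting the first block and the leftover stages, the plan is followed in all but a fraction $3\zeta+o(1)$ of the stages. For large $T$,
\[
\Big\|\widehat Q_T-\sum_e\alpha_eQ_e\Big\|_1\le6\zeta+2(3\zeta+o(1))\le13\zeta\le\varepsilon/2.
\]
Since $N=\Omega(T)$, the probability bound of Theorem~\ref{th:linear} follows after reducing $\delta$.

The quantizer, the maps $\varphi_z$, the predictors, and the Reed--Solomon encoder and decoder are tables of constant size. Each column requires a constant number of lookups and of evaluations of the $\pi_l$. The total work is therefore $O(T)$. \hfill$\blacksquare$

\subsection{Comments on Theorems 1 and 2}

When $|\mc S|=1$, the function $G$ is concave on $\mc D$, so one phase suffices and \eqref{eq:ic} is the constraint of \cite{LL}. With a jammer, Section~\ref{sec:pc} shows that several phases can be needed.

The tree in Step 5 answers a specific difficulty. Lemma~\ref{lem:inner} guarantees how many layers are delivered, but these are the late layers, and the jammer decides where they begin in each column. If all carriers were assigned to the root, the early slots of a block could receive nothing. Step 7 shows that few slots can be poorly served on average over $r$ different time scales.

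The first example shows that the past states are essential. Let $X_0$ be a fair bit, $\mc X_2=\{0,1\}$ and $w=\mathbf 1\{x_2=x_0\}$. Let $\mc X_1=\mc Y=\mathbb Z_3$, $\mc S=\{1,2\}$, $c\equiv0$ and $Y=X_1+S$. The jammer thus shows DM 2 any symbol which DM 1 did not play. Any two input words have a common output, so not even one bit can be sent without error.

\begin{prop}
In this example, $w^\star=1-h^{-1}(2-\log3)\approx0.916$, where $h^{-1}$ takes values in $[0,1/2]$. If the maps $\tau_i$ in \eqref{eq:strat} may depend only on $Y^{i-1}$, the largest guaranteed payoff is $1/2$ for every $T$.
\end{prop}

\begin{IEEEproof}
A uniform $S$ shows that $C(Q)\le\log3-1$. Equality holds if $X_1$ is uniform and independent of $(X_0,X_2)$, since $H(X_1|Y)\le1$ for every kernel. The rate-distortion function of a fair bit then gives $1-h(1-w^\star)=\log3-1$.

For the second claim, pair each state sequence $x$ with its complement $x'$. Under both, the jammer makes $Y_i$ the least symbol outside $\{\sigma_i(x),\sigma_i(x')\}$. DM 2 then plays the same actions under $x$ and $x'$, so the two average payoffs sum to $1$. A constant action guarantees $1/2$.
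\end{IEEEproof}

The second example shows that, with long bursts, it does matter whether DM 1 observes DM 2. The state is a pair of independent fair bits. DM 1 plays a stake $a\in\{0,1,2\}$ and a word of two bits. DM 2 plays a guess, which is a binary string of length at most $2$, and a report in $\{0,1,2\}$. If the guess is the prefix of length $a$ of the state, the payoff is $0$, $2$ or $3$ for $a=0,1,2$ respectively. Otherwise it is $-9$. The jammer deletes the last $s\in\{0,1,2\}$ bits of the word, at cost $0$, $1$ or $3$ respectively, and $Y$ is what remains of the word. We take $p=0$, so that $\beta$ is a total budget.

\begin{prop}
In this example, let $\beta=3k\le T$ for a positive integer $k$. Then $V_T(\beta)\le3-1.16\,\beta/T$. If DM 1 also observes the past actions of DM 2, the DMs can guarantee $3-(\beta+6)/T$. In particular, $V_T^+-V_T$ stays bounded away from zero for large $T$ when $\beta/T$ does.
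\end{prop}

\begin{IEEEproof}
Suppose that DM 1 observes DM 2. At stage $i$ it sends the word $X_{0,i+2}$. At stage $i+1$, DM 2 reports the length of $Y_i$. At stage $i+2$, DM 1 stakes this length and DM 2 guesses $Y_i$, which earns $3-c(S_i)$. With a zero stake and an empty guess in the first two stages, the total is at least $3T-\beta-6$.

Now fix strategies \eqref{eq:strat}. The quantity $\Sigma=\sum_{i\le k}\Pr(a_i\ge1)$ does not depend on the jammer. We compare two admissible jammers.

The first plays $s=2$ in the first $k$ stages, and $s=0$ afterwards. For $i\le k$, the guess is independent of $X_{0,i}$. A nonempty guess thus has conditional expected payoff at most $(3-9)/2=-3$, and an empty guess earns $-9\cdot\mathbf 1\{a_i\ge1\}$. The expected total satisfies
\[
W_1\le-3\Sigma+3(T-k).
\]

The second plays $s=1$ in the first $3k$ stages, and $s=0$ afterwards. Then
\[
\sum_{i\le3k}I(X_{0,i};X_{2,i})\le\sum_{i\le3k}I(X_{0,i};X_0^{i-1},Y^{3k})=I(X_0^{3k};Y^{3k})\le3k.
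\]
Let $\bar w=\max_{x_1}w$. Checking the three possible lengths of the guess gives $\sum_{x_0}\rho(x_0)2^{\bar w(x_0,x_2)}\le2+2^{-9}$ for every $x_2$. By Gibbs' inequality, the expected payoff of stage $i$ is at most $I(X_{0,i};X_{2,i})+\log(2+2^{-9})$, and $\log(2+2^{-9})<1.002$. We use this bound for $k<i\le3k$, and the bound $3\Pr(a_i\ge1)$ for $i\le k$. This gives
\[
W_2\le3\Sigma+5.004\,k+3(T-3k).
\]
Therefore $\min(W_1,W_2)\le(W_1+W_2)/2\le3T-3.498\,k\le3T-1.16\,\beta$.
\end{IEEEproof}

\section{Application to power control with worst-case sensing errors}\label{sec:pc}

As in \cite{LL}, let two transmitters choose powers in $\{0,P_{\max}\}$, let the state be the set of channel gains, and let $w\ge0$ be the sum-rate. Transmitter 2 senses whether Transmitter 1 was on. The jammer may invert any of these readings at unit cost, with $0\le p<1/2$ and bursts as in Theorem~\ref{th:main}.

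Here $C(Q)$ is the conditional rate-distortion function of a binary source with Hamming distortion. For $z=(x_0,x_2)$, put $a_z=\min_{x_1}Q(x_1|z)$. If $\sum_zQ(z)a_z\le p$, then $C(Q)=0$. Otherwise, reverse water-filling gives
\[
C(Q)=\sum_zQ(z)\big[h(a_z)-h(\min(a_z,\theta))\big],\qquad\text{where }\sum_zQ(z)\min(a_z,\theta)=p.
\]
We note three consequences.

\smallskip
\noindent$\blacktriangleright$ \textit{The jammer costs at most $h(p)$ bits per stage.} Concavity of $h$ gives $C(Q)\ge H_Q(X_1|X_0,X_2)-h(p)$. Take a distribution which is optimal under perfect monitoring, so that $G\ge-h(p)$. Mix it, with weight $h(p)$, with a phase in which $X_2$ is constant and $X_1$ is uniform and independent of the state, so that $G=1-h(p)$. The mixture satisfies \eqref{eq:ic}. For every fading law on a finite set of states, it follows that
\[
w^\star(p)\ge(1-h(p))\,w^\star(0),
\]
where $w^\star(0)$ is the payoff of the optimal coded policy of \cite{LL} under perfect monitoring.

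\smallskip
\noindent$\blacktriangleright$ \textit{A collision channel.} Suppose that a fair bit determines which of the two links is usable. The payoff is $1$ if only the transmitter of that link is on, and $0$ otherwise. Without signaling, the best payoff is $1/2$. Given the state, put probability $v$ on the right pair of actions and $(1-v)/3$ on each other pair. This distribution is robustly implementable as soon as
\[
h(v)+(1-v)\log3\ge1+h(p).
\]
For $p=0$ this gives the value $0.81$ of \cite{GHN}. If $5\%$ of the readings are inverted adversarially, a payoff of $0.72$ is still guaranteed.

\smallskip
\noindent$\blacktriangleright$ \textit{Rare signals must be concentrated in time.} Let $p>0$ and $|\mc X_0|\ge2$. Mix the signaling phase of the first item, with weight $2p$, with a phase in which Transmitter 1 is off and $0<I(X_0;X_2)\le2p(1-h(p))$. The mixture $\ol Q$ satisfies \eqref{eq:ic}. However, Transmitter 1 is on with probability $p$ under $\ol Q$, so $C(\ol Q)=0<I_{\ol Q}(X_0;X_2)$. If its transmissions were spread evenly, the jammer could hide them all. The phases in \eqref{eq:ic} therefore cannot be removed.

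\section{Concluding remarks}

Coordination through actions does not require reliable decoding. When the past states are observed, DM 2 can restart from exact information after every mistake. In the model considered here, this is enough to obtain a single-letter optimum against a fully informed jammer, and to approach it in linear time. The constants in the construction are very large, so Theorem~\ref{th:linear} is a statement about complexity rather than a practical design.

Two cases are not settled. For bursts proportional to $T$, we have shown that the answer depends on what DM 1 observes, but we have not determined it. We have also assumed that the observation does not depend on the action of DM 2, which excludes the signal-to-interference feedback treated in \cite{LLB} for random noise. With such feedback, a mistake of DM 2 can damage its later observations, and Step 6 no longer applies as it stands.

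\end{document}
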